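# Welfare Analysis of Dynamic Price Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that use dynamic pricing usually have competitors. We study the welfare lost, relative to a central planner who prices the pooled inventory, when $c$ units of a homogeneous perishable product are divided arbitrarily among any number of firms. Customers are myopic and arrive as a Poisson process. Demand is stationary and smooth, with a strictly concave revenue rate. Demand and capacity are scaled in proportion, with a positive market-clearing price. If demand is elastic at that price, then in *every* Nash equilibrium welfare is within a constant of the planner's, and industry revenue and consumers' surplus are within a constant of their monopoly values. The constant does not depend on $c$, the number of firms, or their sizes. If demand is inelastic, then for every ownership structure the worst loss over pure-strategy Nash equilibria has the order of the largest firm's capacity $M$, up to an additive constant. In large markets, static prices lose at least order $\sqrt c$, and static equilibria lose at least order $\sqrt c+M$ when demand is inelastic. These results confirm a conjecture of Chen and Gallego (2019) for a homogeneous product and show where it stops holding.

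**Keywords:** dynamic pricing • competition • social welfare • consumers' surplus • market structure

## 1. Introduction

Airline seats, hotel rooms, and resale tickets are sold by competing firms with fixed stocks and a common deadline. Competition in such markets need not be efficient. A firm may undercut its rivals and sell a unit that a later customer would have valued more. It may also hold back, let its rivals sell out, and serve the last customers as a monopolist. A regulator who reviews a merger, or a proposal to restrict price changes, needs to know how large these effects are.

Chen and Gallego (2019) show that a monopolist with scarce capacity is asymptotically efficient. They close their paper with three expectations about competition:

1. With scarce capacity, equilibrium prices should be close to those of a planner who manages the aggregate inventory.
2. Competition should lower profits and raise consumers' surplus.
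3. Moving all firms from static to dynamic prices may either raise or lower welfare.

These statements are hard to check by computing equilibria. The state records every firm's inventory, payoffs are discontinuous in prices, and strategies may depend on the whole history. We instead derive bounds that apply across equilibria.

### 1.1. Contributions and Main Results

We take the stationary Poisson model of Gallego and van Ryzin (1994), with smooth demand and a strictly concave revenue rate, and divide its $c$ units among competing firms. The largest firm holds $M$ units. Table 1 summarizes the results. Elastic demand at the market-clearing price is the scarce-capacity condition of Chen and Gallego.

**Table 1.** Welfare Loss Relative to the Central Planner

| Demand at the market-clearing price | Dynamic competition | Static competition |
|---|---|---|
| Elastic | $O(1)$ in every Nash equilibrium | $\Omega(\sqrt c)$ for all prices |
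| Inelastic | $\Theta(M)$ in the worst pure-strategy Nash equilibrium | $\Omega(\sqrt c+M)$ in every Nash equilibrium |

*Note.* Constants depend only on the demand function and on the ratio of capacity to horizon. Lower bounds hold up to an additive constant.

First, when capacity is scarce, market structure is almost irrelevant (Theorem 1). Merging $c$ single-unit sellers into a monopoly changes total welfare, revenue, and consumers' surplus by at most the value of a bounded number of sales. So the first expectation above is correct, and any shift of the kind described in the second is bounded.

Second, the scarcity condition is sharp (Theorem 2). Once demand is inelastic, any fixed number of firms can lose a constant fraction of welfare in equilibrium. The order of the worst pure-strategy loss is determined by the largest holding alone. The equilibrium attaining the lower bound uses threats, and we do not claim that it is subgame perfect.

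Third, with scarce capacity the comparison with static prices is unambiguous in large markets (Theorem 3). Every dynamic equilibrium yields more welfare and more industry revenue than any profile of static prices. Consumers also gain if the hazard rate is strictly decreasing.

The main tool is an exact description of the revenue a firm can guarantee against arbitrary rivals. This guarantee is convex in the firm's share of the inventory. With scarce capacity, the guarantees of $c$ single-unit sellers already add up to the monopoly revenue minus a constant, which leaves almost no room for inefficient behavior.

### 1.2. Literature Review

One-shot price competition with capacities is studied by Levitan and Shubik (1972) and Allen and Hellwig (1986), among many others. We borrow two ideas from this literature: a firm can protect itself by quoting the market-clearing price, and it can exploit residual demand by quoting the monopoly price. Applied directly to our model with scarce capacity, the first idea gives a loss bound of order $\sqrt c$, which cannot distinguish dynamic from static competition. The largest seller's size also appears in the multiplicative welfare bounds of Babaioff et al. (2014), who study best-response dynamics with a single buyer.

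The closest dynamic models are those of Dudey (1992) and Martínez-de-Albéniz and Talluri (2011). Their main results characterize equilibria through reservation prices when customers' valuations are known, and our reservation prices are modeled on theirs. Deneckere and Peck (2012) obtain martingale prices with a continuum of sellers. For differentiated products, Lin and Sibdari (2009) study logit competition, and Gallego and Hu (2014) construct approximate equilibria from a deterministic game. Betancourt et al. (2024) analyze Markov equilibria and show that competitive prices can be inefficiently low. To our knowledge, this literature does not determine the order of the welfare loss over all equilibria and ownership structures.

For a single firm, Jasin (2014) proves that re-solving the fluid problem has logarithmic regret. Wang and Wang (2022) prove that it is within a constant of the optimal policy. Our Lemma 1 adapts their stopped-martingale method to a two-sided estimate valid for every policy. The use of minmax threats in finite-horizon Nash equilibria is standard (Benoit and Krishna 1987).

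## 2. Dynamic Price Competition

This section defines the game, computes what each firm can guarantee, and constructs an equilibrium. All proofs are in the appendix.

### 2.1. Revenue and Social Welfare

Customers arrive at Poisson rate $\lambda$ over a horizon of length $T$, and $t$ denotes the time-to-go. Each customer has an independent private willingness to pay (WtP) $\Omega$ and either buys one unit on arrival or leaves. The demand rate at price $p\in[0,\infty]$ is $d(p)=\lambda\Pr(\Omega\ge p)$. The price $\infty$ yields no sales and no revenue. Unsold units are worthless.

**Assumption 1.** *The mean of $\Omega$ is finite. The inverse demand function $P$ is continuous on $(0,\lambda]$, with $P(\lambda)=0$. On $(0,\lambda)$ it is three times continuously differentiable, with $P'<0$ and $r''<0$, where $r(q)=qP(q)$.*

The assumption covers linear demand, exponential demand, and $d(p)=\lambda(1+p)^{-b}$ with $b>1$. It is maintained except in Section 6.

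At sales rate $q$, revenue accrues at rate $r(q)$, welfare at rate $U(q)=\int_0^qP$, and consumers' surplus at rate $U(q)-r(q)$. The elasticity is $e(q)=-P(q)/(qP'(q))$, so $r'=P\,(1-1/e)$. Let $\hat q$ maximize $r$, and let $\hat p=P(\hat q)$.

With $s$ units, the monopolist's optimal revenue $V$ and the planner's optimal welfare $W$ solve

$$
\partial_tV(t,s)=\max_{0\le q\le\lambda}\{r(q)-q\,\Delta V(t,s)\},\qquad
\partial_tW(t,s)=\max_{0\le q\le\lambda}\{U(q)-q\,\Delta W(t,s)\}. \tag{1}
$$

Here $\Delta V(t,s)=V(t,s)-V(t,s-1)$, likewise for $W$, and both functions vanish if $t=0$ or $s=0$. The planner's price is $p_W^*=\Delta W$ (Gallego and van Ryzin 1994, Chen and Gallego 2019).

### 2.2. The Pricing Game

An *ownership structure* is a list of positive integers $c_1,\dots,c_m$. Put $c=\sum_ic_i$ and $M=\max_ic_i$.

At each arrival, the firms that have stock quote prices simultaneously. The customer selects a firm with the lowest quote, called the *market price*, and buys if her WtP is at least that price. Arrival times, quotes, and sales are public. A strategy is a measurable, possibly randomized, function of the time and the history. Firms maximize expected revenue.

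Because customers are indifferent among equal quotes, we treat the tie-breaking rule as part of the equilibrium, as in Simon and Zame (1990). Our statements about all equilibria hold for every such rule.

The *welfare loss* of a strategy profile is $W(T,c)$ minus its expected welfare. It is nonnegative, since the planner can imitate the market price.

Throughout, we fix $\rho\in(0,\lambda)$ and consider all markets with $c=\rho T$. The market-clearing price is $P(\rho)$. The letters $k$ and $K$ denote positive constants that depend only on $d$ and $\rho$ and may change from line to line.

### 2.3. What a Firm Can Guarantee

Consider a firm that owns $x$ of the $s$ remaining units. Define $G(t,0,s)=0$ and, for $1\le x\le s$,

$$
\partial_tG(t,x,s)=\max_{p\in[0,\infty]}d(p)\,[\Gamma_p(t,x,s)-G(t,x,s)],\qquad G(0,x,s)=0, \tag{2}
$$

where

$$
\Gamma_p(t,x,s)=\min\{p+G(t,x-1,s-1),\ G(t,x,s-1)\}
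$$

and $G(t,s,s-1)=\infty$ by convention. In (2), the firm names a price and an adversary decides whether the sale goes to the firm or to a rival.

The firm's *security price* $p^\circ(t,x,s)$ is the smallest maximizer in (2). Its *reservation price* is

$$
R(t,x,s)=G(t,x,s-1)-G(t,x-1,s-1).
$$

Write $g(t,s)=G(t,1,s)$ for the value of a single-unit firm.

**Proposition 1.** *The function $G(t,x,s)$ is convex and nondecreasing in $x$, and*

$$
x\,g(t,s)\le G(t,x,s)\le \frac xs\,V(t,s).
$$

*By always quoting $p^\circ$, the firm earns at least $G$ whatever its rivals do. By always quoting its reservation price $R$, the rivals hold it to at most $G$.*

### 2.4. Existence of Equilibrium

**Proposition 2.** *Every ownership structure has a pure-strategy Nash equilibrium, for every horizon.*

The construction is explicit. One firm is singled out. Among the others, the firm with the lowest security price offers a unit at that price. The singled-out firm decides optimally whether to let this sale go through or to take the customer itself. A deviation by any other firm is punished as in Proposition 1.

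## 3. Social Welfare When Capacity Is Scarce

Capacity is scarce if $c<Td(\hat p)$, or equivalently $e(\rho)>1$. The key step concerns the guarantee of the smallest possible firm.

**Proposition 3.** *For every $\rho\in(0,\lambda)$,*

$$
c\,g(T,c)\ge Tr(\rho)+\tfrac12\rho\,r''(\rho)\log T-K.
$$

*If $e(\rho)>1$, then $c\,g(T,c)\ge V(T,c)-K$.*

The logarithmic term is the cost of demand uncertainty, which a monopolist with scarce capacity also pays. Protection against hostile rivals costs all units together only a further constant.

The reason is as follows. At the price $g(t,s-1)$, a single-unit firm does not care whether it or a rival makes the next sale. This price is within $O(\log t/t)$ of the price $P(s/t)$ that clears the remaining inventory. Small pricing errors have a quadratic cost, and $(\log t/t)^2$ is integrable at infinity.

**Theorem 1.** *Suppose $e(\rho)>1$. For every $c$, every ownership structure, and every Nash equilibrium, pure or mixed:*

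1. *The welfare loss is at most $K$.*
2. *The firms' expected revenues $\Pi_i$ satisfy $\sum_i\left|\Pi_i-\frac{c_i}{c}V(T,c)\right|\le K$.*
3. *Consumers' surplus is within $K$ of $W(T,c)-V(T,c)$, and within $K$ of its value under monopoly.*
4. *If in addition $|P'|$ is bounded away from zero, the market price $p_t$ and total inventory $X_t$ satisfy*
$$
\mathbb E\int_0^T\big[d(p_t)-d(p^*_W(t,X_t))\big]^2\,\mathbf 1\{X_t\ge1\}\,dt\le K.
$$

**Remark 1.** The proof uses only that each firm earns its guarantee. It therefore covers coarse correlated equilibria and any cartel whose members are free to stay out. If the firms' gains from deviating sum to $\varepsilon$, the welfare loss is at most $K(1+\varepsilon)$.

## 4. When Does Market Structure Matter?

When $e(\rho)<1$, a monopolist leaves a positive fraction of its capacity unsold. Monopoly revenue is then far above the sum of the firms' guarantees, and we need a separate limit on collusion.

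**Proposition 4.** *Let $I\subset(0,\lambda)$ be a compact interval. Consider a pure-strategy profile in which all firms but at most one are best responding. Almost surely, whenever $X_t/t\in I$, the industry's expected remaining revenue is at most*

$$
t\,r(X_t/t)+K_IM,
$$

*where $K_I$ depends only on $d$ and $I$.*

If much more than $M$ units are to be left over, many firms must hold unsold stock. Each of them can take the current customer by undercutting, and future revenue is too small to deter all of them. This argument works backward from the deadline and bounds revenue over the whole horizon.

**Theorem 2.**

1. *For every $\rho\in(0,\lambda)$, every pure-strategy Nash equilibrium has welfare loss at most $KM$.*
2. *If $e(\rho)<1$, every ownership structure has a pure-strategy Nash equilibrium with welfare loss at least $kM-K$.*

For example, take ten equal firms and $e(\rho)=0.9$. In a deterministic Cournot market, all firms would sell their full capacity, and the outcome would be efficient. In the dynamic game, a constant fraction of welfare can be lost. A firm's share of the *remaining* inventory grows while its rivals sell, so a firm with a small initial share can acquire market power by waiting.

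## 5. When Is Dynamic Price Competition Win–Win?

Under static competition, each firm commits at the outset to one price, possibly drawn at random. Customers select the cheapest firm that still has stock.

**Theorem 3.**

1. *Every profile of static prices has welfare loss at least $k\sqrt c-K$.*
2. *If $e(\rho)>1$, every dynamic Nash equilibrium exceeds every static profile by at least $k\sqrt c-K$ in both welfare and industry revenue. The same holds for consumers' surplus if the hazard rate $-d'/d$ is strictly decreasing.*
3. *If $e(\rho)<1$, every static Nash equilibrium, pure or mixed, has welfare loss at least $k(\sqrt c+M)-K$.*

Thus a ban on price changes in a large market with scarce capacity harms both society and the industry. With inelastic demand and large $c$, a pure-strategy dynamic equilibrium loses at most a constant multiple of what any static equilibrium loses. It loses a vanishing fraction of that amount when $M=o(\sqrt c)$.

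## 6. Extension to Differentiated Products

A weaker form of Theorem 1 holds for logit demand. Suppose firm $i=1,\dots,m$ has $\rho_iT$ units of its own product, where $\rho_i>0$ and $\rho_0=\lambda-\sum_i\rho_i>0$. Its demand rate is

$$
q_i=\frac{\lambda \exp(\alpha_i-p_i)}{1+\sum_j\exp(\alpha_j-p_j)},
$$

with $p_j=\infty$ for a sold-out firm. The market-clearing prices are $p_i^{mc}=\alpha_i-\log(\rho_i/\rho_0)$. Every capacity has a positive shadow price for a monopolist in the fluid model exactly when $p_i^{mc}>\lambda/\rho_0$ for all $i$.

**Proposition 5.** *Under this condition, every Nash equilibrium of the logit game has welfare loss $O(\sqrt T)$. The constant depends only on $\lambda$, $(\alpha_i)$, and $(\rho_i)$.*

## 7. Conclusion and Future Research

For a homogeneous product with stationary demand, the elasticity at the market-clearing price determines whether ownership matters. If it exceeds one, all equilibria of all market structures are efficient up to a constant. If it is below one, the worst pure-strategy loss has the order of the largest holding. Several questions remain open.

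- **Refinements and mixing.** We do not know whether the lower bound in Theorem 2 is always attained by a subgame-perfect equilibrium. Its upper bound is proved only for pure strategies, and mixing can support high prices in other Bertrand games (Baye and Morgan 1999).
- **The boundary case.** When $e(\rho)=1$, we have not determined the exact order of the loss.
- **Capacity choice.** Total capacity is fixed here. Theorem 1 suggests that a merger in a scarce market matters mainly through its effect on investment.

## Appendix. Proofs

Write $\bar F=d/\lambda$. Martingales, and words such as "before" and "until," refer to calendar time, along which $t$ decreases.

### A.1. Proof of Proposition 1

The right side of (2) is Lipschitz in the unknown, so induction on $s$ gives a unique solution. Taking $p=\infty$ shows that $G$ is nondecreasing in $t$, hence nonnegative. Equation (2) is the Bellman equation of

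$$
G(t,x,s)=\sup_{p(\cdot)}\int_0^t d(p(v))\exp\Big(-\int_v^td(p(w))\,dw\Big)\,\Gamma_{p(v)}(v,x,s)\,dv, \tag{3}
$$

which also holds for $x=0$ with $\Gamma_p=0$. The weights in (3) integrate to at most one, so $G(t,x,s)\le G(t,x,s-1)$.

Suppose $G(v,\cdot,s-1)$ is convex for all $v$. Then $\Gamma_p(v,x,s)$ is the sum of the $x$ smallest numbers among $p$ and the $s-1$ increments of $G(v,\cdot,s-1)$. It is therefore convex in $x$. By (3), so is $G(t,\cdot,s)$, which completes the induction.

We have $G(t,0,s)=0$ and $G\ge0$. Comparing (1) and (2) gives $G(t,s,s)=V(t,s)$. Convexity now yields monotonicity and both stated inequalities. In particular, $R\ge0$. If $R$ is finite, the objective in (2) is nonincreasing on $p\ge R$. Hence $p^\circ\le R$.

At an arrival, define the firm's *score* as its expected revenue from this customer plus the expected value of $G$ in the resulting state, given the quotes. At market price $p$, the score is

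$$
\begin{cases}
\bar F(p)\,[p+G(t,x-1,s-1)]+(1-\bar F(p))\,G(t,x,s)&\text{if the firm is selected,}\\
\bar F(p)\,G(t,x,s-1)+(1-\bar F(p))\,G(t,x,s)&\text{if a rival is selected.}
\end{cases}
$$

Let $\hat G=G+\partial_tG/\lambda=\max_p\{\bar F(p)\Gamma_p+(1-\bar F(p))G\}$. Cumulative revenue plus $G$ is a submartingale if the score is always at least $\hat G$, and a supermartingale if it is always at most $\hat G$. Three facts follow from the definitions.

- **(S1)** If the firm is selected at $p\le R$, its score is at most $\hat G$, with equality at $p=p^\circ$.
- **(S2)** If a rival is selected at $p\le p^\circ$, the score is at least $\hat G$. Indeed, this score is nonincreasing in $p$, and $G(t,x,s-1)\ge\Gamma_{p^\circ}$.
- **(S3)** If a rival is selected at price $R$, the score is at most $\hat G$, because $G(t,x,s-1)=\Gamma_R$.

Facts (S1) and (S2) give the guarantee. Facts (S1) and (S3) give the punishment. ∎

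### A.2. Proof of Proposition 2

Fix a firm $L$, and let $x_j$ denote current inventories, with total $s$. Among the other firms with stock, let $i$ have the lowest security price $\bar p$, breaking ties by index. A *plan* for $L$ chooses, as a measurable function of time and inventories, either to *yield* or to name a price $p\le\bar p$. If no other firm has stock, put $\bar p=\infty$ and let yielding mean quoting $\infty$.

Given a plan, define the following profile.

- Firm $i$ quotes $\bar p$. Every other firm except $L$ quotes $R(t,x_i,s)$.
- If $L$ yields, it also quotes $R(t,x_i,s)$, and $i$ has priority in ties. Otherwise $L$ quotes its named price and has priority, followed by $i$.
- After the first deviation by a firm $j\ne L$, all its rivals quote $R(t,x_j,s)$ for as long as $j$ has stock, and play is arbitrary afterward. Deviations by $L$ are ignored.

*For every plan, every firm $j\neq L$ is best responding.* On the path, either $j$ is selected at its security price or a rival is selected at a weakly lower price. By (S1) and (S2), its score is at least $\hat G$, so conforming is worth at least $G$ from every state. After a deviation, its continuation is worth at most $G$. It therefore suffices to show that a first deviation cannot raise its score.

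If $j$ is the designated seller, all its rivals quote its reservation price, and (S1) and (S3) apply. Otherwise, the lowest rival quote is at most $j$'s security price. A deviation that leaves $j$ unselected does not change its score. A deviation that gets it selected has score at most $\hat G$ by (S1).

Finally, whatever $L$ quotes, either $i$ is selected at $\bar p$ or $L$ is selected at a price at most $\bar p$. So $L$ faces a finite-state Markov decision problem with compact action sets. Its Bellman equation is measurable in $t$ and Lipschitz in the unknown, and a measurable maximizer gives an optimal plan. With this plan, $L$ is also best responding. ∎

### A.3. An Estimate for Arbitrary Policies

Every strategy profile induces a nonanticipating sales rate $q_t\in[0,\lambda]$, equal to zero after the market sells out. We make $q_t$ predictable by drawing each arrival's randomization in advance. For a concave function $f$, put

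$$
J_f=\mathbb E\int_0^Tf(q_t)\,dt,\qquad B_f(q,z)=f(z)+f'(z)(q-z)-f(q)\ge 0.
$$

Thus $J_r$ is industry revenue and $J_U$ is welfare.

Choose $\delta>0$ with $[\rho-4\delta,\rho+4\delta]\subset(0,\lambda)$, and set $I=[\rho-2\delta,\rho+2\delta]$. If $e(\rho)>1$, also require $r'>0$ on $I$. For $f\in\{r,U\}$, Assumption 1 and compactness give

$$
k(q-z)^2\le B_f(q,z)\le K(q-z)^2\qquad(q\in[0,\lambda],\ z\in I). \tag{4}
$$

Fix a constant $t_0\ge\max\{2,1/\delta\}$, to be specified in A.5. We assume $T\ge t_0$, since bounded horizons can be absorbed into $K$.

Let $\rho_t=X_t/t$. Let $\tau$ be the time-to-go at which $|\rho_t-\rho|\ge\delta$ first holds, or $t_0$ if this has not happened by then. Until $\tau$, both $\rho_t$ and $\rho_t-1/t$ lie in $I$, and $\rho_\tau\in I$. Define

$$
D=\mathbb E\int_\tau^T(q_t-\rho_t)^2dt,\qquad
\Phi_f=Tf(\rho)+\tfrac12\rho f''(\rho)\log T,
$$

$$
Y_f=\mathbb E\Big[\int_0^\tau f(q_t)\,dt-\tau f(\rho_\tau)\Big].
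$$

**Lemma 1.** *For every policy and $f\in\{r,U\}$:*

*(a) $\mathbb E\tau\le K(1+D)$, and $\mathbb E(\rho_{t\vee\tau}-\rho)^2\le2(D+\lambda)/t$ for $t\in[t_0,T]$.*

*(b) $\mathbb E\int_\tau^Tf(q_t)\,dt\ge\Phi_f-K(1+D)$, and $|J_f-\Phi_f|\le K(1+D)$.*

*(c) $J_f\le\Phi_f+K-kD+Y_f$. If $f'\ge0$ on $I$, then $Y_f\le0$.*

**Proof.** (a) We have

$$
\rho_t-\rho=\int_t^T\frac{\rho_v-q_v}{v}\,dv-\xi_t,
$$

where $\xi_t$ is the integral of $1/v$ against the compensated sales process over $[t,T]$. This martingale has predictable variation at most $\lambda/t$ and jumps at most $1/t$. Hence $\mathbb E\xi_{t\vee\tau}^2\le\lambda/t$, and the Burkholder–Rosenthal inequality gives $\mathbb E\sup_{v\ge t}\xi_v^4\le K/t^2$. By Cauchy–Schwarz,

$$
\Big(\int_t^T\frac{\rho_v-q_v}{v}\,dv\Big)^2\le\frac1t\int_t^T(\rho_v-q_v)^2dv. \tag{5}
$$

Applying (5) at $t\vee\tau$ proves the second claim.

If $\tau>t_0$, then either $|\xi_\tau|\ge\delta/2$, or (5) gives $\tau\le4\delta^{-2}\int_\tau^T(\rho_v-q_v)^2dv$. Therefore

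$$
\mathbb E\tau\le t_0+\frac{4D}{\delta^2}+\int_{t_0}^T\Pr\Big(\sup_{v\ge t}|\xi_v|\ge\frac\delta2\Big)dt\le K(1+D).
$$

(b, c) Until $\tau$, the process $\int_t^Tf(q_v)\,dv+tf(\rho_t)$ has drift

$$
\begin{aligned}
&f(q_t)-f(\rho_t)+\rho_tf'(\rho_t)+q_t\,t\,[f(\rho_t-1/t)-f(\rho_t)]\\
&\qquad=-B_f(q_t,\rho_t)+\frac{q_tf''(\rho_t)}{2t}+O(t^{-2}).
\end{aligned}
$$

We have $|q_tf''(\rho_t)-\rho f''(\rho)|\le K(|q_t-\rho_t|+|\rho_t-\rho|)$. By Cauchy–Schwarz and (a),

$$
\mathbb E\int_\tau^T\frac{|q_t-\rho_t|}{t}dt\le\sqrt{D},\qquad
\mathbb E\int_\tau^T\frac{|\rho_t-\rho|}{t}dt\le\int_{t_0}^\infty\frac{\sqrt{2(D+\lambda)}}{t^{3/2}}dt.
$$

Also $0\le\mathbb E\log\tau\le\sqrt{\mathbb E\tau}$. Integrating the drift gives

$$
\mathbb E\Big[\int_\tau^Tf(q_t)\,dt+\tau f(\rho_\tau)\Big]=\Phi_f-\mathbb E\int_\tau^TB_f(q_t,\rho_t)\,dt+O(\sqrt{1+D}).
$$

The left side equals $J_f-Y_f$. Part (b) follows from (4), part (a), and the boundedness of $f$. The first claim of (c) follows from (4) by absorbing the square root into $K-kD$.

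For the last claim, use $f(q)\le f(\rho_\tau)+f'(\rho_\tau)(q-\rho_\tau)$ and the fact that conditional expected sales after $\tau$ are at most $\tau\rho_\tau$. ∎

The policy that sets $q_t=\rho_t$ until $\tau$ has $D=0$. Lemma 1 therefore implies

$$
|W(T,c)-\Phi_U|\le K,\qquad\text{and}\qquad |V(T,c)-\Phi_r|\le K\ \text{ if }e(\rho)>1. \tag{6}
$$

It follows that, for every policy,

$$
kD-K\le W(T,c)-J_U\le K(1+D). \tag{7}
$$

### A.4. Proof of Proposition 4

We prove this before Proposition 3, which uses it. Fix $z\in I$. If $r'(z)\ge0$, the tangent argument in Lemma 1(c) bounds remaining revenue by $tr(z)$ whenever $X_t=zt$.

Suppose instead that $\beta=-r'(z)>0$, and put $\Lambda=z+r(z)/\beta$. Concavity gives

$$
r(q)+\beta q\le\beta\Lambda\qquad(0\le q\le\lambda). \tag{8}
$$

On $I$, the quantity $\beta(\Lambda-\lambda)=B_r(\lambda,z)$ is bounded away from zero and $\beta$ is bounded above. So $\Lambda\ge(1+\kappa)\lambda$ for some $\kappa>0$ independent of $z$. Choose $\theta>0$ small and then an integer $\nu\ge2$ large, so that

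$$
\frac{\nu}{\nu-1}\exp(\theta)\le1+(1+\kappa)\theta. \tag{9}
$$

Let $\psi(w)=\exp(\theta w)/\theta$ for $w\le0$, and $\psi(w)=w+1/\theta$ for $w\ge0$. This function is increasing and continuously differentiable, and $\psi(w+1)\le\exp(\theta)\psi(w)$. Define

$$
w=\Lambda t-s+\nu M,\qquad H(t,s)=\beta\psi(w),\qquad \hat H=H+\partial_tH/\lambda .
$$

At an arrival with market price $p>0$, a firm with stock can earn arbitrarily close to $p\bar F(p)$ by undercutting. Its later revenue is nonnegative. Hence, almost surely at every arrival,

$$
\text{each best-responding firm with stock expects at least }p\bar F(p)\text{ from that arrival on.} \tag{10}
$$

Call a history *good* if, conditional on it, (10) holds almost surely at all later arrivals. Almost surely, all histories along the path are good. Let $\Pi$ be the industry's expected remaining revenue. We prove by induction on $n$ that, at every good history,

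$$
\Pi\le H(t,s)+\epsilon_n(t),\qquad \epsilon_n(t)=Tr(\hat q)\,\frac{(2\lambda t)^n}{n!}. \tag{11}
$$

The case $n=0$ is trivial. Assume (11) for $n$. Starting from a good history, the next arrival almost surely satisfies (10) and leads to a good history. Consider such an arrival, in state $(t,s)$, and let $\hat\Pi$ be the expected industry revenue from that arrival on.

If $w\ge0$, a sale raises $H$ by $\beta$. By (8),

$$
\hat\Pi\le\bar F(p)(p+\beta)+H+\epsilon_n\le H+\beta\Lambda/\lambda+\epsilon_n=\hat H+\epsilon_n.
$$

If $w<0$, then $s>\nu M$, so at least $\nu$ best-responding firms have stock. By (10), $p\bar F(p)\le\hat\Pi/\nu$. Together with $\hat\Pi\le p\bar F(p)+\beta\psi(w+1)+\epsilon_n$ and (9), this gives

$$
\hat\Pi\le\frac{\nu}{\nu-1}\big[\beta\psi(w+1)+\epsilon_n\big]\le\beta\psi(w)\Big(1+\frac{\Lambda\theta}{\lambda}\Big)+2\epsilon_n=\hat H+2\epsilon_n.
$$

Now condition on the time $v$ of the next arrival. Since $H(0,s)\ge0$,

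$$
\Pi\le\int_0^t\lambda\exp(-\lambda(t-v))\,[\hat H(v,s)+2\epsilon_n(v)]\,dv\le H(t,s)+\epsilon_{n+1}(t).
$$

This proves (11). Letting $n\to\infty$ gives $\Pi\le H$.

The set of good histories does not depend on $z$, so we may take $z=X_t/t$. Then $H=tr(z)+\beta(\nu M+1/\theta)$, as required. ∎

### A.5. Proof of Proposition 3

We first show that, for $t\ge2$ and $s/t\in I$,

$$
P(s/t)-K\frac{\log t}{t}\le g(t,s)\le P(s/t)+\frac Kt. \tag{12}
$$

The constants here do not depend on $t_0$.

*Upper bound.* Take a pure-strategy equilibrium with horizon $t$ and $s$ single-unit firms. Propositions 1 and 4 give $s\,g(t,s)\le tr(s/t)+K$. Divide by $s$.

*Lower bound.* For $z\in I$, define

$$
\Psi(y)=P(z)+\frac{P'(z)}{\mu}\big[\exp(\mu(y-z))-1\big].
$$

For a large $\mu$ independent of $z$, we have $\Psi\le P$ on $(0,\lambda]$. This is checked on three ranges.

- On $[\rho-3\delta,\rho+3\delta]$, let $\mu$ exceed the Lipschitz constant of $\log|P'|$. Then $|\Psi'|\le|P'|$ to the left of $z$, and $|\Psi'|\ge|P'|$ to its right.
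- To the left of this interval, $\Psi\le P(z)+|P'(z)|/\mu\le P(\rho-3\delta)$ for large $\mu$.
- To the right of it, $\Psi\le P(z)-|P'(z)|(\exp(\mu\delta)-1)/\mu\le0$ for large $\mu$.

In particular, $\Psi\le0$ on $[\lambda,\infty)$. Put $A=1+\mu\lambda$ and, for $t\ge1$,

$$
\varphi(t,s)=\Psi(y),\qquad y=\frac{s+\lambda+A\log t}{t}.
$$

We prove $g(t,s)\ge\varphi(t,s)$ for all $t\geq 1$ by induction on $s$, starting from $g(t,0)=\infty$. At $t=1$ we have $\varphi\le0\le g$.

Suppose $\varphi(t,s)>g(t,s)$ at some $t$. Then $y<\lambda$. The price $p=\varphi(t,s-1)=\Psi(y-1/t)$ is positive, is at most $g(t,s-1)$, and satisfies $d(p)\ge y-1/t$. Using this price in (2),

$$
\begin{aligned}
\partial_tg(t,s)&\ge(y-1/t)\,[\Psi(y-1/t)-\Psi(y)]\\
&\ge\frac{|\Psi'(y)|}{t}\,(y-1/t)(1-\mu/t)\\
&\ge\frac{|\Psi'(y)|}{t}\,(y-A/t)=\partial_t\varphi(t,s).
\end{aligned}
$$

So $\varphi-g$ is nonincreasing in $t$ wherever it is positive, and it can never become positive. Choosing $z=s/t$ now proves (12).

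*The total guarantee.* Consider the policy that charges $p=g(t,s-1)$ in state $(t,s)$ until $\tau$. By (12),

$$
d(p)=\rho_t+O(\log t/t),\qquad g(t,s)=P(\rho_t)+O(\log t/t).
$$

Since $P-r'$ is bounded away from zero near $I$, we can fix $t_0$ so large that $r'(d(p))<g(t,s)$ in all these states.

For $x=1$, equation (2) maximizes the concave function $r(q)-q\,g(t,s)$ over $q\ge d(p)$. The maximum is thus attained at $d(p)$, and

$$
\partial_tg(t,s)=d(p)\,[p-g(t,s)].
$$

A sale changes cumulative revenue plus $X_t\,g(t,X_t)$ by $s[p-g(t,s)]$. This process is therefore a martingale until $\tau$. The policy has $D\le K\int_{t_0}^\infty(\log t/t)^2dt\le K$. By Lemma 1(b),

$$
c\,g(T,c)\ge\mathbb E\int_\tau^Tr(q_t)\,dt\ge\Phi_r-K.
$$

The second assertion follows from (6). ∎

### A.6. Proof of Theorem 1

By Proposition 1, $\Pi_i\ge c_i\,g(T,c)$ for each firm. With Proposition 3,

$$
V(T,c)-K\le c\,g(T,c)\le\sum_i\Pi_i=J_r\le V(T,c).
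$$

The numbers $\Pi_i-c_ig(T,c)$ are nonnegative and sum to at most $K$. So do the numbers $c_iV(T,c)/c-c_ig(T,c)$. This proves part 2.

Lemma 1(c) gives $J_r\le\Phi_r+K-kD$, while $J_r\ge\Phi_r-K$. Hence $D\le K$, and (7) proves part 1.

Part 3 follows by subtracting revenue from welfare, because monopoly is one of the ownership structures covered.

For part 4, Dynkin's formula and (1) express the welfare loss as

$$
\mathbb E\int_0^T\Big[\max_q\{U(q)-q\,\Delta W(t,X_t)\}-U(q_t)+q_t\,\Delta W(t,X_t)\Big]\mathbf 1\{X_t\ge1\}\,dt.
$$

If $|P'|$ is bounded away from zero, then $U$ is strongly concave. The bracket is then at least $k\,[q_t-d(p_W^*(t,X_t))]^2$. ∎

### A.7. Proof of Theorem 2

**Part 1.** Consider any pure-strategy profile in which all firms but at most one are best responding. Propositions 1 and 3 and (12) give

$$
J_r\ge(c-M)\,g(T,c)\ge\Phi_r-KM.
$$

Proposition 4, applied at $\tau$, gives $Y_r\le KM$. Lemma 1(c) then yields

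$$
D\le KM. \tag{13}
$$

Part 1 follows from (7).

For part 2 we need an upper bound on the reservation prices of small firms.

**Lemma 2.** *Let $z\in(0,\lambda)$ satisfy $e(z)<1$, and put $\eta=(1-e(z))z$. As $t\to\infty$, we have $R(t,x,s)\le P(z)+o(1)$ uniformly over $x\ge1$, $s\ge zt$, and $s-x\ge\eta t$.*

**Proof.** For $u\ge0$, let $\zeta(u)=\max_{p\ge0}p\,(d(p)-u)$. On $u<q<\lambda$, the function $P(q)(q-u)$ has second derivative $(1-u/q)r''+2(u/q)P'<0$. So the maximizing price $\pi(u)$ is unique, and it equals $0$ for $u\ge\lambda$.

This price lies in $[0,\hat p]$ and is uniformly continuous in $u$, and $\zeta'=-\pi$ by the envelope theorem. The first-order condition gives $\pi(\eta)=P(z)$.

We claim that, uniformly in $x$ and $y$,

$$
G(t,x,x+y)\le t\,\zeta(y/t)+o(t). \tag{14}
$$

Given $\varepsilon>0$, choose $b$ so that $\pi$ varies by at most $\varepsilon$ on intervals of length $1/b$. Let the rivals quote $\tilde p=\pi(y/(t+b))$ when they hold $y$ units in total. Put

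$$
Z(t,y)=(t+b)\,\zeta\Big(\frac y{t+b}\Big)+\lambda\varepsilon t,\qquad\text{so that}\qquad\partial_tZ=\tilde p\,d(\tilde p)+\lambda\varepsilon.
$$

If the firm is selected, its revenue rate is at most $\tilde p\,d(\tilde p)$. This holds because either its price is at most $\tilde p\le\hat p$, or $y=0$ and $\tilde p=\hat p$. If a rival is selected, $Z$ jumps by at most $\tilde p+\varepsilon$ at rate $d(\tilde p)$.

Hence the firm's cumulative revenue plus $Z$ is a supermartingale. Since $Z\ge0$ and the firm can guarantee $G$,

$$
G(t,x,x+y)\le Z(t,y)\le t\zeta(y/t)+b\,r(\hat q)+\lambda\varepsilon t.
$$

This proves (14).

Now let $y=\lceil\eta t\rceil-1$ and $x_0=s-1-y\ge x$. Suppose a firm with $x_0$ units always quotes $P(z)$ against rivals with $y$ units. While it has stock, every customer with WtP at least $P(z)$ buys from someone. So it sells at least $\min\{s-1,\operatorname{Pois}(zt)\}-y$ units. Since the rivals can hold it to $G$,

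$$
G(t,x_0,s-1)\ge P(z)(z-\eta)t-O(\sqrt t)=t\zeta(\eta)-O(\sqrt t).
$$

Fix $\gamma\in(0,\eta)$ and let $h=\lceil\gamma t\rceil$. Convexity and (14) give

$$
R(t,x,s)\le\frac{G(t,x_0+h,s-1)-G(t,x_0,s-1)}{h}\le\frac{\zeta(\eta-\gamma)-\zeta(\eta)}{\gamma}+o(1).
$$

The last fraction tends to $\pi(\eta)=P(z)$ as $\gamma\to0$. ∎

**Part 2.** Use the equilibrium of A.2, with $L$ a largest firm. We will show that, for all sufficiently large $M$,

$$
\Pi_L\ge M\,(P(\rho)+k). \tag{15}
$$

This suffices. The other firms earn their guarantees, so Proposition 3, (12), and $M\le\rho T$ give

$$
J_r\ge c\,g(T,c)+M\,[P(\rho)+k-g(T,c)]\ge\Phi_r+kM-K.
$$

Then $D\ge kM-K$ by Lemma 1(b), and (7) gives the result. Bounded values of $M$ are absorbed into $K$.

To prove (15), consider any sequence of markets with $M\to\infty$. We bound what $L$ earns by yielding until a fixed time and then quoting a fixed price. Let $n=\lceil1/e(\rho)\rceil\ge2$. Take $\varepsilon\in(0,\delta)$ small enough that $1/(n+1)\le e(\rho+\varepsilon)<1$, and take $N>n/\rho$. Define

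$$
t_1=\min\{T,NM\},\qquad t_2=\min\{T,nM/\rho\},\qquad t_3=\min\{T,(n-1)M/\rho\}.
$$

All three lie between $M/\rho$ and $NM$.

*Step 1: inventory at $t_1$.* Suppose $L$ always yields. By A.2, all other firms are still best responding, so (13) holds. The event $\rho_{t_1}>\rho+\varepsilon$ implies $|\rho_{t_1\vee\tau}-\rho|\ge\varepsilon$. Lemma 1(a) therefore gives

$$
\Pr\big(X_{t_1}>(\rho+\varepsilon)t_1\big)\le\frac{K}{\varepsilon^2N}. \tag{16}
$$

*Step 2: inventory at $t_3$.* Let $(z,j,t',t'')$ be either $(\rho+\varepsilon,\,n+1,\,t_2,\,t_1)$ or $(\rho,\,n,\,t_3,\,t_2)$. We claim that

$$
X_{t'}-zt'\le(X_{t''}-zt'')^++o_p(M), \tag{17}
$$

where $o_p(M)/M\to0$ in probability. This is trivial if $t'=T$. Otherwise $t'=(j-1)M/\rho$.

Suppose $t\in[t',t'']$ and $X_t>zt$. Then $X_t>(j-1)M$, so at least $j$ firms have stock. Since $L$ has the most, some other firm has $1\le x\le X_t/j\le e(z)X_t$ units. Lemma 2 applies to this firm. The market price is at most its reservation price, so $q_t\ge z-o(1)$.

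Thus $X_t-zt$ has no upward jumps and has drift at most $o(1)$ whenever it is positive. The interval has length at most $NM$, and the compensated sales process fluctuates by $O_p(\sqrt M)$ on it. Measuring from the last moment at which $X_t\le zt$, or from $t''$ if there is none, gives (17).

Applying (17) twice shows that, outside the event in (16),

$$
X_{t_3}-\rho t_3\le\varepsilon nM/\rho+o_p(M).
$$

Letting $M\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$, we obtain $(X_{t_3}-\rho t_3)^+=o_p(M)$.

*Step 3: the payoff.* From $t_3$ on, let $L$ quote $P((1-\gamma)\rho)$ for a small $\gamma>0$. Its rivals hold $X_{t_3}-M$ units, so it sells at least

$$
\min\{M,\ \operatorname{Pois}((1-\gamma)\rho t_3)-X_{t_3}+M\}\ge M\,(1-(n-1)\gamma)-o_p(M)
$$

units. Because its equilibrium plan is optimal,

$$
\liminf\ \Pi_L/M\ge P((1-\gamma)\rho)\,(1-(n-1)\gamma).
$$

At $\gamma=0$, the right side equals $P(\rho)$ and has derivative $P(\rho)\,[1/e(\rho)-(n-1)]>0$. A small $\gamma$, depending only on $d$ and $\rho$, proves (15). ∎

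### A.8. Proof of Theorem 3

Let $f$ be continuous and strictly concave on $[0,\lambda]$, with $f'(\rho)>0$. Expected sales are $c-\mathbb EX_0$, so

$$
Tf(\rho)-J_f=f'(\rho)\,\mathbb EX_0+\mathbb E\int_0^TB_f(q_t,\rho)\,dt. \tag{18}
$$

Fix $a\in(0,\rho)$ and condition on the static prices. Call a unit *cheap* if its price $p$ has $d(p)\ge a$. Let $S$ be the time needed to sell all cheap units if arrivals continue past the deadline. It is a sum of independent exponential variables, one per cheap unit, with rates in $[a,\lambda]$.

By memorylessness, $\mathbb E(S-T)^+\le\mathbb EX_0/a$. Once the cheap units are gone, $q_t<a$, and so $B_f(q_t,\rho)\ge B_f(a,\rho)>0$. Hence

$$
Tf(\rho)-J_f\ge k\,\mathbb E|S-T|. \tag{19}
$$

**Parts 1 and 2.** Take $a=\rho/2$. If at most $c/4$ units are cheap, then $\mathbb ES\le T/2$, so $\mathbb E|S-T|\ge T/2$.

Otherwise $\operatorname{Var}S\ge c/(4\lambda^2)$. A sum of independent exponential variables satisfies $\mathbb E(S-\mathbb ES)^4\le9(\operatorname{Var}S)^2$. Hölder's inequality then gives

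$$
\mathbb E|S-T|\ge\tfrac12\,\mathbb E|S-\mathbb ES|\ge\tfrac16\sqrt{\operatorname{Var}S}.
$$

In both cases $J_f\le Tf(\rho)-k\sqrt c$, and this survives averaging over the prices.

The bound applies to $f=U$, and to $f=r$ if $e(\rho)>1$. It applies to $f=U-r$ if the hazard rate is strictly decreasing, because $(U-r)'(q)$ is the reciprocal of the hazard rate at $P(q)$. By (6) and Theorem 1, the corresponding dynamic quantities are at least $Tf(\rho)-K(1+\log c)$. Parts 1 and 2 follow.

**Part 3.** By the preceding bound and (6), it suffices to show that $TU(\rho)-J_U\ge kM$ in every static equilibrium. Suppose instead that $TU(\rho)-J_U=o(M)$ along a sequence of equilibria. The left side is at least $k\sqrt c$, so $M\to\infty$.

Take $a=\hat q<\rho$. By (18) and (19), $\mathbb EX_0$ and $\mathbb E|S-T|$ are $o(M)$. For each $\gamma>0$, so is the expected time with $|q_t-\rho|>\gamma$, and hence so is the expected number of sales at such times.

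Let $L$ be a largest firm, with price $p_L$. If $|d(p_L)-\rho|>\gamma$, each of its $M$ units is either unsold or sold at such a time. Therefore $p_L\to P(\rho)$ in probability. Almost every price that $L$ uses yields its equilibrium payoff, so that payoff is at most $MP(\rho)+o(M)$.

With probability tending to one, $L$'s units are cheap, and they contribute $M/\rho+o_p(M)$ to $S$. The rivals' cheap units thus contribute $S'=T-M/\rho+o_p(M)$. The law of $S'$ depends only on the rivals' prices.

If $L$ deviates to $\hat p$, the time of its $j$th sale is stochastically at most $S'$ plus $j$ independent exponential variables of rate $\hat q$. It therefore sells at least $\hat qM/\rho-o_p(M)$ units and earns at least $Mr(\hat q)/\rho-o(M)$. Since $r(\hat q)/\rho>r(\rho)/\rho=P(\rho)$, the deviation is profitable, a contradiction. ∎

### A.9. Proof of Proposition 5

Write $q_0=\lambda-\sum_iq_i$. The revenue and welfare rates are

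$$
r(\mathbf q)=\sum_{i\ge1}q_i\Big(\alpha_i-\log\frac{q_i}{q_0}\Big),\qquad
U(\mathbf q)=\sum_{i\ge1}\alpha_iq_i-\sum_{i\ge0}q_i\log\frac{q_i}{\lambda}.
$$

The function $U$ is concave and $U-r=\lambda\log(\lambda/q_0)$ is convex, so $0\le B_U\le B_r$. At $\boldsymbol\rho$ we have $\partial_iU=p_i^{mc}$ and $\partial_ir=p_i^{mc}-\lambda/\rho_0>0$. The vector form of (18) then shows that every policy satisfies

$$
0\le TU(\boldsymbol\rho)-J_U\le K\,[Tr(\boldsymbol\rho)-J_r].
$$

It remains to show that firm $i$ can guarantee $\rho_iTp_i^{mc}-O(\sqrt T)$.

Let it quote $p_i^{mc}$ throughout. Let $S_i$ count its sales, let $S_0$ count customers who buy nothing, and let $N$ be the total number of arrivals. While the firm has stock, $q_i/q_0=\rho_i/\rho_0$. So $\xi=\rho_0S_i-\rho_iS_0$, stopped when the firm sells out, is a martingale with variance $O(T)$.

If the firm does not sell out, then at the deadline $S_0\ge\rho_0T+N-\lambda T$. Its unsold inventory is therefore at most $(|\xi|+\rho_i|N-\lambda T|)/\rho_0$, which has expectation $O(\sqrt T)$. ∎
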